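# A Rank-One Proof of the Convergence Theorem for Two-Step Iterative Shrinkage/Thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Two-step iterative shrinkage/thresholding (TwIST) is a method for minimizing a least-squares term plus a convex regularizer. For injective observation operators in finite dimension, the main theorem of Bioucas-Dias and Figueiredo bounds the spectral radii of the matrices that propagate its error. It also gives convergence when the operator has norm below one and the parameters satisfy $0<\alpha\le 1$ and $0<\beta<2\alpha$. The original proof uses generalized Jacobians, a non-smooth mean value theorem, and a case analysis over regularizers. We give a short, self-contained proof in which a matrix of rank at most one replaces the Jacobians, so that the only non-trivial eigenvalue is a trace. The argument covers every proper, lower semi-continuous, convex regularizer. We also correct one constant: two parts of the original statement can fail if the lower spectral bound exceeds one, and they hold once that bound is capped at one.

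**Key Words:** Inverse problems, convex optimization, two-step methods, proximal mapping, spectral radius.

## I. INTRODUCTION

### A. Problem Formulation

Deblurring, tomography, and many other imaging tasks require recovering a vector $x\in\mathbb R^m$ from a noisy observation $y\in\mathbb R^n$ of $Kx$, where the matrix $K$ is known. A standard estimate is a minimizer of

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x), \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm, $\lambda\ge0$, and $\Phi$ is a convex *regularizer*. Common regularizers, such as total variation and the $\ell^1$ norm, are not differentiable.

Iterative shrinkage/thresholding (IST) minimizes (1) by alternating gradient steps with denoising steps [3], [5]. To accelerate it, Bioucas-Dias and Figueiredo introduced TwIST, which combines the last two iterates using parameters $\alpha$ and $\beta$ [2]. This paper concerns the proof of their main result, [2, Theorem 4].

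### B. Previous Proofs

The analysis in [2] extends the theory of two-step methods for linear systems [1]. It linearizes the denoising step with Clarke's mean value theorem, and must therefore control the generalized Jacobians of the denoiser. This is done for two families of regularizers. For 1-homogeneous regularizers, it uses a representation of the denoiser through a projection, and a theorem on generalized Jacobians of projections. For powers of $\ell^p$ norms, it uses the smoothness of scalar shrinkage functions. The proof then invokes eigenvalue bounds for matrix products and a root-location lemma from [1]. It ends with separate convergence arguments for $\alpha=1$ and $\alpha<1$.

We know of no other proof of the whole theorem, but there is closely related work. Condat *et al.* [4] view IST as a proximal point method in the metric $I-K^TK$. Together with the Krasnosel'skiĭ–Mann theorem, this gives the case $\alpha=1$ of the convergence claim. Davydov *et al.* [6] treat general convex regularizers in a continuous-time version of IST, using Jacobians that exist almost everywhere. These results do not address the two-step spectral bounds.

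### C. Contributions

Our proof never differentiates the denoiser. At each iteration, the linearization has to be correct on only one vector, and a matrix $bb^T$ with $\|b\|\le1$ suffices for that. The spectral analysis then reduces to bounding the number

$$(1-\|b\|^2)+\|Kb\|^2,$$

which is a weighted average of $1$ and a Rayleigh quotient of $K^TK$. None of the auxiliary results listed in Section I-B is needed, and both case distinctions disappear. We use only first-order optimality and elementary linear algebra.

Several ingredients come from earlier work. The inequality that produces $b$ is Moreau's firm nonexpansiveness [9]. The rank-one matrix is the familiar secant term of quasi-Newton updates [7], and we recall its use for proximal mappings from the work of Ding and Jovanović on primal-dual flows [8]. The passage from a block matrix to a scalar quadratic is classical [1], and the weight $I-K^TK$ already appears in [2]. Our contribution is to use the rank-one structure for both the linearization and the spectral bounds of TwIST.

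### D. Summary of the Paper

Section II recalls the facts about convex functions that we use. Section III defines TwIST, states the theorem, and explains the corrected constant. Section IV concludes. The complete proof is in the Appendix.

## II. REGULARIZERS AND DENOISING

Throughout, $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semi-continuous, and convex, and $\lambda\Phi$ means $0$ when $\lambda=0$. The sum of $\lambda\Phi$ and a strictly convex quadratic has exactly one minimizer. In particular, the *denoising function*

$$\Psi_\lambda(z)=\arg\min_x\left\{\tfrac12\|x-z\|^2+\lambda\Phi(x)\right\} \tag{2}$$

is well defined, and $f$ has a unique minimizer when $K$ is injective.

A vector $s$ is a *subgradient* of $\lambda\Phi$ at $p$ if $\lambda\Phi(q)\ge\lambda\Phi(p)+s^T(q-p)$ for all $q$. We need two standard facts.

**(F1)** If $g$ is differentiable and $p$ minimizes $g+\lambda\Phi$, then $-\nabla g(p)$ is a subgradient at $p$. To see this, compare $p$ with $p+\varepsilon(q-p)$, use the convexity of $\lambda\Phi$, and let $\varepsilon\downarrow0$.

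**(F2)** If $s$ and $s'$ are subgradients at $p$ and $p'$, then $(s-s')^T(p-p')\ge0$. This is the sum of the two defining inequalities.

## III. TWO-STEP IST (TwIST)

### A. Definition

Let $\Gamma_\lambda(x)=\Psi_\lambda\big(x+K^T(y-Kx)\big)$. From any starting point $x_0$, TwIST computes $x_1=\Gamma_\lambda(x_0)$ and

$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma_\lambda(x_t),\qquad t\ge1. \tag{3}$$

IST is the case $\alpha=1$.

### B. Convergence of TwIST

We write $\rho(\cdot)$ for the spectral radius.

**Theorem 1:** Let $\Phi$ be as in Section II, and suppose that the eigenvalues of $K^TK$ lie in $[\xi_1,\xi_m]$, with $\xi_1>0$. Put

$$\underline\xi=\min(1,\xi_1),\qquad \overline\xi=\max(1,\xi_m),\qquad \kappa=\underline\xi\,/\,\overline\xi,\qquad \widehat\rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.$$

Let $\widehat x$ be the minimizer of $f$, and define the errors

$$e_t=x_t-\widehat x,\qquad w_t=\begin{bmatrix}e_{t+1}\\ e_t\end{bmatrix}.$$

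**(i)** For each $\alpha,\beta$ there is a set of matrices $\mathcal Q$ such that $w_{t+1}=Q_tw_t$ for all $t\ge0$, where $Q_t\in\mathcal Q$ may depend on $w_t$. If $0<\alpha<2$ and $0<\beta<2\alpha/\overline\xi$, then $\rho(Q)<1$ for every $Q\in\mathcal Q$.

**(ii)** If $\alpha=1+\widehat\rho^{\,2}$ and $\beta=2\alpha/(\underline\xi+\overline\xi)$, then $\rho(Q)=\widehat\rho$ for every $Q\in\mathcal Q$.

**(iii)** If $\alpha=1$ and $\beta=2/(\underline\xi+\overline\xi)$, then $\rho(Q)\le(1-\kappa)/(1+\kappa)<1$ for every $Q\in\mathcal Q$.

**(iv)** If $\xi_m<1$, $0<\alpha\le1$, and $0<\beta<2\alpha$, then $w_t\to0$.

### C. Comparison with the Original Statement

Theorem 1 is [2, Theorem 4], except that [2] has $\xi_1$ in place of $\underline\xi$. This makes no difference to (i) or (iv). It makes none to (ii) or (iii) when $\xi_1\le1$, a condition used tacitly in [2, Eq. (38)].

For $\xi_1>1$, the original versions of (ii) and (iii) can fail, whatever set $\mathcal Q$ is chosen. Take $m=n=1$, $K=2$, $y=0$, $\lambda\Phi(x)=x^2$, and $\xi_1=\xi_m=4$. Then $\widehat x=0$, $\Psi_\lambda(z)=z/3$, and $\Gamma_\lambda(x)=-x$. With $\xi_1$ in place of $\underline\xi$, both parts prescribe $\alpha=1$ and $\beta=1/4$, and assert that the spectral radius is zero. But (3) becomes $x_{t+1}=x_t/2$ for $t\ge1$. If $x_0\ne0$, then $w_2=w_1/2\ne0$, so $Q_1$ has the eigenvalue $1/2$.

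The set $\mathcal Q$ that we construct is a subset of the one used in [2]. Nothing is lost by this: a remark at the end of the Appendix gives the same spectral bounds on the larger set.

## IV. CONCLUDING REMARKS

We have derived the TwIST theorem from one inequality between two subgradients, which yields a rank-one linearization with explicit eigenvalues. As in [2], parts (i)–(iii) concern individual matrices. Since $Q_t$ varies with $t$, they do not by themselves imply convergence, and we make no convergence claim for $\alpha>1$.

## APPENDIX: PROOF OF THEOREM 1

### A.1. Preliminary Results

For $b\in\mathbb R^m$, put

$$U=I-K^TK,\qquad A_b=(\alpha-\beta)I+\beta\,bb^TU,\qquad c=\max_{\underline\xi\le\tau\le\overline\xi}|\alpha-\beta\tau|.$$

**Proposition 1:** For every $x$ there is a vector $b$ with $\|b\|\le1$ such that $\Gamma_\lambda(x)-\widehat x=bb^TU(x-\widehat x)$.

*Proof:* Let $u=U(x-\widehat x)$ and $v=\Gamma_\lambda(x)-\widehat x$. By (F1), applied to (2) and (1), the vectors

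$$x+K^T(y-Kx)-\Gamma_\lambda(x)\qquad\text{and}\qquad K^T(y-K\widehat x)$$

are subgradients at $\Gamma_\lambda(x)$ and $\widehat x$, respectively. Their difference is $u-v$, so (F2) gives $\|v\|^2\le u^Tv$. Take $b=0$ if $v=0$, and $b=v/\sqrt{u^Tv}$ otherwise. Then $\|b\|\le1$ and $bb^Tu=v$. ∎

**Proposition 2:** If $\|b\|\le1$, the eigenvalues of $A_b$ are real and lie in $[-c,c]$.

*Proof:* The matrix $bb^TU$ has rank at most one, so each of its eigenvalues is either $0$ or its trace $b^TUb$. Each eigenvalue of $A_b$ is therefore $\alpha-\beta\tau$, with $\tau=1$ or

$$\tau=1-b^TUb=(1-\|b\|^2)+\|Kb\|^2. \tag{4}$$

Since $\|b\|\le1$ and $\xi_1\|b\|^2\le\|Kb\|^2\le\xi_m\|b\|^2$, both values lie in $[\underline\xi,\overline\xi]$. ∎

### A.2. Proof of Theorem 1 (i)

Subtract $\widehat x$ from (3), and let $b_t$ be the vector that Proposition 1 gives for $x_t$. Then

$$e_{t+1}=A_{b_t}e_t+(1-\alpha)e_{t-1},\qquad t\ge1. \tag{5}$$

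Hence $w_{t+1}=Q_tw_t$, where $Q_t$ is the element with $b=b_{t+1}$ of

$$\mathcal Q=\left\{\begin{bmatrix}A_b&(1-\alpha)I\\ I&0\end{bmatrix}:\ \|b\|\le1\right\}.$$

Let $\mu$ be an eigenvalue of a matrix in $\mathcal Q$. By the second block row, a corresponding eigenvector has the form $(\mu z,z)$ with $z\ne0$. The first block row then reads $\mu A_bz=(\mu^2+\alpha-1)z$. By Proposition 2,

$$\mu^2-a\mu+\alpha-1=0\qquad\text{for some real } a \text{ with } |a|\le c. \tag{6}$$

(If $\mu=0$, the first block row forces $\alpha=1$, and we take $a=0$.)

Now let $0<\alpha<2$ and $0<\beta<2\alpha/\overline\xi$. Then $0<\beta\tau<2\alpha$ on $[\underline\xi,\overline\xi]$, so $c<\alpha$. If $\mu$ is not real, the product of the roots of (6) is $|\mu|^2=\alpha-1<1$. If $\mu$ is real and $|\mu|\ge1$, then (6) gives the contradiction

$$0>|\mu|^2-\alpha|\mu|+\alpha-1=(|\mu|-1)(|\mu|+1-\alpha)\ge0.$$

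Thus $|\mu|<1$. ∎

### A.3. Proof of Theorem 1 (ii)

Here $\alpha=1+\widehat\rho^{\,2}=2(1+\kappa)/(1+\sqrt\kappa)^2$, so

$$c=\alpha\,\frac{1-\kappa}{1+\kappa}=2\widehat\rho.$$

The discriminant of (6) is $a^2-4\widehat\rho^{\,2}\le0$. Its roots are therefore complex conjugates, possibly equal, with product $\widehat\rho^{\,2}$. Hence every eigenvalue has modulus $\widehat\rho$. ∎

### A.4. Proof of Theorem 1 (iii)

With $\alpha=1$, the roots of (6) are $0$ and $a$, and $|a|\le c=(1-\kappa)/(1+\kappa)$. ∎

### A.5. Proof of Theorem 1 (iv)

Since $\xi_m<1$, we have $\overline\xi=1$, so $c<\alpha$ as in Section A.2. Moreover, $U$ is positive definite, so $p^TUq$ is an inner product; denote its norm by $\|\cdot\|_U$. Every $A_b$ is self-adjoint for this inner product, because

$$UA_b=(\alpha-\beta)U+\beta(Ub)(Ub)^T$$

is symmetric. For $\|b\|\le1$, Proposition 2 therefore gives $\|A_be\|_U\le c\|e\|_U$ for all $e$. By (5) and $\alpha\le1$,

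$$\|e_{t+1}\|_U\le c\,\|e_t\|_U+(1-\alpha)\|e_{t-1}\|_U.$$

The two coefficients are non-negative, and their sum is $r=c+1-\alpha<1$. By induction,

$$\|e_t\|_U\le r^{\lfloor t/2\rfloor}\max\{\|e_0\|_U,\|e_1\|_U\}.$$

Thus $w_t\to0$, which completes the proof of Theorem 1. ∎

*Remark:* The matrix set in [2] allows any symmetric positive semi-definite $B$ with $\|B\|_2\le1$ in place of $bb^T$. The matrix $I-BU$ has the same eigenvalues as the symmetric matrix $I-B^{1/2}UB^{1/2}$. The Rayleigh quotient of the latter at a unit vector $z$ is (4), with $b=B^{1/2}z$ and $\|b\|\le1$. So Proposition 2 holds with $B$ in place of $bb^T$, and Sections A.2–A.4 apply unchanged to the larger set.
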